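# Fair Coexistence Without the Exponential: Small Concurrent Transmission Sets Suffice for Every Analytic Interference Model

Claude

*Autonomous unpublished manuscript*

***Abstract*—A network of $N$ links has $K=2^N-1$ concurrent transmission sets (CTSes), and existing regret bounds for learning a max-min fair schedule over them grow as a power of $K$. We remove this exponential dependence for every fixed, known interference model that is symmetric and real-analytic in bounded, unknown channel parameters, with derivatives growing polynomially in the number of interferers. The class contains every fixed-blocklength decoder operating in Gaussian noise on analytically parametrized sub-Gaussian signals. Our main theorem states that two networks whose success probabilities agree within $\delta$ on CTSes of bounded size agree within $\mathrm{poly}(N)\,\delta^{1-\varepsilon}$ on all CTSes. This gives regret $\mathrm{poly}(N)\,T^{2/3+\varepsilon}$ from acknowledgments alone. The exponent $2/3$ is optimal for the class: in one such model, any smaller exponent requires a factor exponential in $N$. For independent random channel parameters with bounded densities, the regret is $O(N^{3/2}\sqrt T\log T)+\mathrm{poly}(N)$ with high probability. The polynomials depend on the model and on $\varepsilon$, and are not explicit. The guarantees concern regret, not running time.**

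***Index Terms*—Online learning, probabilistic multi-armed bandit, max-min fairness, concurrent transmissions, Noetherianity up to symmetry.**

## I. Introduction

Links that share an unlicensed band can often transmit together, because receivers tolerate interference through capture, multiple antennas, or successive interference cancellation (SIC). Guo, Zhang, Li, and Krunz [1] formulated the fair use of such transmissions as a bandit problem. Each concurrent transmission set (CTS) is an arm, and the scheduler seeks the distribution over arms that maximizes the smallest link throughput. Their FP-ETC algorithm has regret $O(T^{2/3}(K\log T)^{1/3})$, where $K=2^N-1$.

### A. Motivation

With 30 links, trying each CTS once takes over $10^9$ rounds. Accordingly, [1] considers collision domains of at most five links and suggests orthogonal resources for larger networks.

Yet each receiver sees only $N$ channels, so its $2^{N-1}$ success probabilities are governed by $O(N)$ numbers. The difficulty is that acknowledgments (ACKs) need not reveal these numbers. An SIC receiver may perform equally well against one strong interferer and one weak interferer. A multi-antenna receiver may be almost unaffected until its interferers outnumber its spare antennas. It is thus conceivable that some receiver keeps showing new behavior as the CTS grows, and that no polynomial number of measurements predicts it. We prove that this cannot happen in an analytic model.

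### B. Related Work and Challenges

Bandits with concave rewards [4] give regret $\tilde O(\sqrt{KT})$ for the problem of [1]. The later algorithms FP-OFU [2] and EFP-MAB [3] also have guarantees that grow as a power of $K$. Other work assumes a known conflict graph [5], learns a conflict graph [6], or predicts multi-link performance from a few measurements under a specific physical model [7], [8].

General structured-bandit theory does not close the gap. The bounds of [9] depend on the eluder dimension, which can be exponential for our models: among the CTSes of one size, a single hidden set may be better than all the others (Section IV).

The closest mathematical result is Noetherianity up to symmetry, due to Cohen [11] and developed in [12]–[14]. It implies that a permutation-invariant system of polynomial equations in arbitrarily many variables follows from its equations in boundedly many variables. That statement concerns exact polynomial equations. Learning needs one for transcendental functions and approximate equations. The error amplification must be polynomial in $N$, and the optimal regret exponent requires the error bound to be almost linear.

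Our proof uses ultraproducts to obtain uniform bounds, as in [15]. It also uses almost orthogonal bases over valued fields [16], accepting an arbitrarily small loss in the spirit of Kiehl's finiteness arguments [17]. The confidence sets, optimism, and elliptical potential argument are standard [4], [9], [10].

### C. Contributions

The results concern the analytic interference models of Definition 1. The model is fixed and known, and the channel parameters are unknown.

(1) We prove that CTSes of bounded size determine all CTSes, with almost linear error and polynomial amplification (Theorem 1). The parameters need not be identifiable.

(2) We obtain regret $\mathrm{poly}(N)\,T^{2/3+\varepsilon}$ on every network (Theorem 2). This is essentially the rate of FP-ETC with its exponential factor removed.

(3) For random networks with bounded parameter densities, we obtain with high probability a $\sqrt T\log T$ bound whose leading term does not depend on the receiver (Theorem 3).

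(4) We show that the exponent $2/3$ cannot be lowered for the class (Theorem 4), and that smoothness cannot replace analyticity (Remark 2).

## II. System Model and Problem Formulation

There are $N\ge2$ links. Link $j$ has a known technology $\kappa_j\in[q]$, such as LAA or WiFi. The channel from transmitter $j$ to receiver $l$ has an unknown parameter $\theta^l_j\in Q=[0,1]^d$. It may encode, for example, path amplitude, angle of arrival, and frequency offset. Write $\theta^l=(\theta^l_j)_{j\in[N]}$.

**Definition 1 (Analytic Interference Model).** *An analytic interference model is a sequence of functions $G_k:([q]\times Q)^{1+k}\to[0,1]$, $k\ge0$, with two properties.*

*(A1) $G_k$ is symmetric in its last $k$ arguments. For each choice of technologies, it is real-analytic on a neighborhood of $Q^{1+k}$.*

*(A2) For each $r$ there is $a_r$ such that, for all $k$, the partial derivatives of $G_k$ of order at most $r$ are bounded by $(k+2)^{a_r}$.*

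For $\theta\in Q^N$, a CTS $S\subseteq[N]$, and $l\in S$, put
$$g_\theta(S,l)=G_{|S|-1}\big((\kappa_l,\theta_l);(\kappa_j,\theta_j)_{j\in S\setminus\{l\}}\big).$$
Put $g_\theta(S,l)=0$ for $l\notin S$. The true success probability is $g(S,l)=g_{\theta^l}(S,l)$.

Thermal noise makes a model analytic, whatever the decoder. Suppose receiver $l$ observes
$$Y=\sum_{j\in S}V_{\kappa_j\kappa_l}(\theta^l_j,\omega_j)+W,\qquad W\sim\mathcal N(0,\sigma^2I_b),\tag{1}$$
and succeeds with probability $\chi_{\kappa_l}(Y,\omega_l)$. Here $\sigma>0$, and $b$ is the fixed number of real samples per packet over all antennas. The variables $\omega_j$ are i.i.d. and independent of $W$. They carry the message, fading, and timing of link $j$.

**Proposition 1.** *Suppose each $V_{\kappa\kappa'}(\cdot,\omega)$ extends holomorphically to a fixed complex neighborhood of $Q$ and is bounded there by $B(\omega)$, where $\mathbb E e^{\lambda B^2}<\infty$ for some $\lambda>0$. Then (1) defines an analytic interference model for all measurable $\chi_\kappa$ with values in $[0,1]$.*

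The proof is in Section VII-A. The proposition covers arbitrary finite codebooks with bounded mean gains, under Rayleigh fading, Rician fading, or no fading. The decoder may use SIC, joint detection, beamforming, or a neural network.

In round $t\le T$, the scheduler activates a CTS $S_t$ and observes rewards $r_t(l)\in[0,1]$, normally ACKs. Given the past and $S_t$, the mean of $r_t(l)$ is $g(S_t,l)$. Define
$$f^*=\max_{\mathbf p}\min_l\sum_Sp_S\,g(S,l),\qquad R_T=Tf^*-\mathbb E\Big[\min_l\sum_{t=1}^Tr_t(l)\Big],\tag{2}$$
where $\mathbf p$ ranges over distributions on CTSes. By Hoeffding's maximal inequality, the expected regret of [1] lies between $R_T-\sqrt{(T/2)\log N}$ and $R_T$.

*Remark 1:* The scheduler knows the functions $G_k$, which do not change with $N$ or $T$. Idealized SINR-threshold models need not satisfy (A1), and we make no claim about those that do not. Throughout, $C$ denotes constants that may depend on the model and on $\varepsilon$.

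## III. Small-Set Explore-Then-Optimism Algorithm

Alg. 1 first explores random CTSes, most of them small. It then schedules optimistically over least-squares confidence sets. Let
$$\beta=3+\log(NT)+dN\log\big(1+dN(N+1)^{a_1}T\big),$$
$$\mathcal L^l_t(\theta)=\sum_{s<t}\big(g_\theta(S_s,l)-r_s(l)\big)^2,\qquad \mathcal C^l_t=\{\theta\in Q^N:\mathcal L^l_t(\theta)\le\min\mathcal L^l_t+\beta\}.$$

**Algorithm 1** Small-Set Explore-Then-Optimism (SS-ETO)

1. **Input:** exploration length $n_0$.
2. For $t\le n_0$, draw $k\in[N]$ with probability proportional to $2^{-k}$, and transmit a uniformly random CTS of size $k$.
3. For $t>n_0$:
   - Set $U_t(S,l)=\max_{\theta\in\mathcal C^l_t}g_\theta(S,l)$.
   - Choose $\mathbf p_t$ maximizing $\min_l\sum_Sp_SU_t(S,l)$.
   - Transmit $S_t\sim\mathbf p_t$.

### A. Concentration Bounds

**Lemma 1.** *Fix an integer $c\ge1$. With probability at least $1-2/T$, the following hold for all $l$ and all $t>n_0$. First, $\theta^l\in\mathcal C^l_t$. Second, every $\theta\in\mathcal C^l_t$ satisfies*
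$$\sum_{s<t}(g_\theta-g)^2(S_s,l)\le4\beta,\qquad \max_{|S|\le c}|g_\theta-g|(S,l)\le\sqrt{\frac{8c\beta(2N)^c}{n_0}}.\tag{3}$$

The proof is in Section VII-B. Lemma 1 controls only small or previously played CTSes. Our main theorem extends the control to all CTSes.

**Theorem 1 (Small Sets Determine All Sets).** *For every analytic interference model and every $\varepsilon\in(0,1)$, there is an integer $c$ such that, for all $N\ge2$, all technologies, all $l$, and all $\theta,\theta'\in Q^N$,*
$$\max_{S\subseteq[N]}|g_\theta-g_{\theta'}|(S,l)\ \le\ N^c\Big(\max_{|S|\le c}|g_\theta-g_{\theta'}|(S,l)\Big)^{1-\varepsilon}.\tag{4}$$

*Proof outline:* We take an ultraproduct of counterexamples. In the limit, the interferers fall into finitely many pieces. On each piece, evaluation at an interferer is approximated by an analytic family of differential operators. Agreement on bounded sets forces exact linear identities for these families. Being exact, the identities hold for sets of every size, and Taylor's theorem then gives (4). The details are in Section VII-C.

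### B. Upper Bounds on Regret

**Theorem 2.** *Fix an analytic interference model and run SS-ETO with $n_0=\lceil T^{2/3}\rceil$. For every $\varepsilon>0$ there is $C$ such that, on every network and for every $T$,*
$$R_T\le N^C\,T^{2/3+\varepsilon}.$$

*Proof outline:* By Lemma 1 and Theorem 1, all optimistic estimates are accurate after exploration. The algorithm needs neither $c$ nor $\varepsilon$. See Section VII-D.

**Theorem 3.** *Fix an analytic interference model and the technologies of the links. Suppose that, for each $l$, the parameters $\theta^l_1,\dots,\theta^l_N$ are independent with densities at most $\Lambda$. Let $\zeta\in(0,1)$. With probability at least $1-\zeta$ over the network, SS-ETO with $n_0=\lceil\sqrt T\rceil$ satisfies, for every $T$,*
$$R_T\le C_0(dN)^{3/2}\sqrt T\log T+(N\Lambda/\zeta)^C.$$
*Here $C_0$ is an absolute constant, and $C$ depends only on the model.*

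*Proof outline:* On a typical network, every parameter vector that survives exploration has exactly the same success probabilities as a vector close to the truth. A second-order expansion then gives a nearly linear bandit of dimension $O(d^2N^2)$. See Section VII-E.

## IV. Lower Bounds

The $\sqrt T$ rate of Theorem 3 does not extend to all networks.

**Theorem 4.** *There is a model satisfying Proposition 1, with $q=d=2$ and $b=3$, that has the following property. For $N=2m+1$ and $T\le2^{m/2-4}$, every algorithm has $R_T\ge T^{2/3}/240$ on some network. Hence no bound $2^{o(N)}T^\gamma$ with $\gamma<2/3$ holds for this model.*

*Proof outline:* One hidden large CTS is slightly better than the others of its size. Large sets almost never reveal it, and small sets are costly to play. See Section VII-F.

*Remark 2:* Analyticity is needed, and $C$ must depend on the model. Take $d=1$, and let every link except link 1 succeed whenever it transmits. Give link 1 the success probability $\frac14+\frac12h_k(\theta_1)\prod_j\theta_j$, where the product is over its $k$ interferers. Let $\theta_j=1$ on a hidden set $R$ of $m<N-1$ interferers, and $\theta_j=0$ on the others.

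Suppose $h_k(\theta_1)=\mathbf 1\{k=m\}$. Alternating $R\cup\{1\}$ with $[N]$ shows that $f^*\ge1/2$. Feedback is independent of $R$ until $R\cup\{1\}$ is played. So some $R$ forces $R_T\ge T/8$ whenever $T\le\frac14\binom{N-1}m$. This has two consequences.

- The analytic model $h_k\equiv\mathbf 1\{k=m\}$ has linear regret up to $T$ of order $N^m$.
- Let $h_0=0$ and $h_k(x)=\psi(k^2x-k)$, where $\psi$ is a smooth bump supported in $[-\frac14,\frac14]$ with $\psi(0)=1$. This single $C^\infty$ model satisfies (A2). With $\theta_1=1/m$ and $N=2m+1$, it has linear regret over exponentially long horizons.

## V. Other Applications

### A. Other Fairness Metrics

Theorems 2 and 3 hold when $\min_l$, in both (2) and Alg. 1, is replaced by any concave nondecreasing utility $\Phi$ that is 1-Lipschitz in the maximum norm. The regret is then $T\Phi^*-T\,\mathbb E\,\Phi(\frac1T\sum_tr_t)$, where $\Phi^*$ is the optimal utility. Section VII-D treats this general case. After scaling, it covers the regularized proportional fairness objective $\sum_l\log(x_l+x_0)$ with $x_0>0$.

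### B. Interference Measurement

The exploration phase is non-adaptive and is the same for all models. By Lemma 1 and Theorem 1, a least-squares fit to $n$ exploration rounds estimates every success probability within $N^Cn^{-1/2+\varepsilon}$, with probability at least $1-2/n$. It therefore estimates the whole throughput region to the same accuracy.

## VI. Conclusions and Future Work

For every fixed, known analytic interference model, fair concurrent scheduling can be learned with regret polynomial in the number of links. The best exponent of $T$ attainable throughout this class is $2/3$, up to an arbitrarily small loss. Random networks admit the exponent $1/2$, up to a logarithm.

Our proof gives no explicit value of $c$, and we do not know whether (4) holds with $\varepsilon=0$. We also do not give an efficient implementation of Alg. 1. Explicit constants and efficient algorithms for particular receivers are natural next steps.

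## VII. Appendix

### A. Proof of Proposition 1

Let $\varphi$ be the density of $W$, extended to $\mathbb C^b$, and let $x$ be the sum of the $k+1$ signals in (1). Then
$$G_k=\mathbb E\int\chi(y,\omega_l)\varphi(y-x)\,dy,\qquad \int|\varphi(y-x)|\,dy=e^{|\operatorname{Im}x|^2/2\sigma^2}.$$
Symmetry is clear. Let each parameter range over the complex points within $s/(k+1)$ of $Q$, with $s$ small. By Cauchy's estimate, the imaginary part of signal $j$ is at most $CsB(\omega_j)/(k+1)$. Hence
$$|\operatorname{Im}x|^2\le\frac{C^2s^2}{k+1}\sum_jB(\omega_j)^2.$$
For a small $s$ independent of $k$, convexity bounds the $L^1$ norm of the integrand by $\mathbb Ee^{\lambda B^2}$. By Cauchy's formula and Fubini's theorem, $G_k$ is holomorphic on this neighborhood and bounded uniformly in $k$. This gives (A1), and Cauchy's estimates give (A2). □

### B. Proof of Lemma 1

Fix $l$ and $\theta$. Put $D_s=(g_\theta-g)(S_s,l)$ and $\xi_s=r_s(l)-g(S_s,l)$. Then
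$$\mathcal L^l_t(\theta)-\mathcal L^l_t(\theta^l)=\sum_{s<t}(D_s^2-2D_s\xi_s).$$
By Hoeffding's lemma, $\exp\sum_{s<t}(2D_s\xi_s-D_s^2/2)$ is a supermartingale.

By (A2), a grid of at most $(1+dN(N+1)^{a_1}T)^{dN}$ points approximates every $g_\theta$ uniformly within $1/T$. Apply Ville's inequality to every link and grid point. Rounding to the grid changes $\mathcal L^l_t$ by at most 2, and $\frac12\sum D_s^2$ by at most 1. So, with probability at least $1-1/T$,
$$\mathcal L^l_t(\theta)-\mathcal L^l_t(\theta^l)\ge\tfrac12\sum_{s<t}D_s^2-\beta\quad\text{for all }l,t,\theta.$$
This gives $\theta^l\in\mathcal C^l_t$ and the first bound in (3).

The second bound is trivial unless $\mu:=n_0(2N)^{-c}>8c\beta$. Each CTS of size at most $c$ is explored at least $\mu$ times in expectation. By the Chernoff bound, all of them are explored at least $\mu/2$ times, except with probability $(2N)^ce^{-c\beta}\le1/T$. The first bound then implies the second. □

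### C. Proof of Theorem 1

Regard $Z=[q]\times Q\times Q$ as a disjoint union of closed cubes in $\mathbb R^{2d}$. Put $z_j=(\kappa_j,\theta_j,\theta'_j)$, and let $F_k:Z^{1+k}\to[-1,1]$ be the difference of the values of $G_k$ at $\theta$ and $\theta'$. The $F_k$ satisfy (A1) and (A2). For $z=(z_0,\dots,z_n)$, let
$$\delta_c(z)=\max\{|F_{|A|}(z_0;z_A)|:A\subseteq[n],\ |A|\le c\}.$$
It suffices to find $c$ such that $|F_n(z)|\le(n+2)^c\delta_c(z)^{1-\varepsilon}$ for all $n$ and $z$.

#### 1) Tools

"Definable" refers to $\mathbb R_{\rm an}$, the real field with all analytic functions restricted to closed cubes. This structure is o-minimal. We use its basic dimension theory and three published facts.

- **(F1)** Every definable set has a finite cylindrical decomposition into analytic cells. Each cell is definably and analytically isomorphic to some $\mathbb R^e$, compatibly with projection onto initial coordinates [18].
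- **(F2)** A positive definable function of $s\in(0,1)$ is at least $s^M$ near 0, for some $M$ [18].
- **(F3)** Let $\mathcal O$ be a convex subring, with maximal ideal $\mathfrak m$, of an elementary extension of $\mathbb R_{\rm an}$. Every elementary substructure contained in $\mathcal O$ extends to an elementary substructure $\mathbb K\subseteq\mathcal O$ with $\mathcal O=\mathbb K+\mathfrak m$. This is [19, Theorem 2.12], whose $T$-convexity hypothesis holds by (F2).

For an elementary extension $\mathbb K$ of $\mathbb R_{\rm an}$, call a map *$\mathbb K$-analytic* if it is $\psi(b,\cdot)$, where $\psi$ is definable and analytic on $\mathbb R^{m+e}$ and $b\in\mathbb K^m$. The identity principle transfers to such maps. Call a tuple $u$ in an elementary extension of $\mathbb K$ *generic over $\mathbb K$* if every $\mathbb K$-definable set containing $u$ has nonempty interior. A $\mathbb K$-analytic function that vanishes at a generic tuple thus vanishes identically.

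**Lemma 2 (Generic Coordinates).** *Let $\mathbb K\preceq\mathbb K'$, let $D$ be a real definable set, and let $a\in D(\mathbb K')$. Then $a=\psi(b,u)$, where $\psi(b,\cdot)$ is $\mathbb K$-analytic, $\psi$ takes values in $D$, and $u\in\mathbb K'^e$ is generic over $\mathbb K$.*

*Proof.* By (F1), such a representation exists if genericity is not required. Take one with $e$ minimal. Suppose $u$ lies in a $\mathbb K$-definable set with empty interior. That set is a fiber of a real definable family. Applying (F1) to the family writes $u$ as a $\mathbb K$-analytic function of fewer than $e$ coordinates, a contradiction. □

#### 2) The limiting counterexample

Suppose no $c$ works. For each $i\ge1$, choose a counterexample $z^{(i)}$ for $c=i$, with $n_i$ interferers. Define $\rho_i>0$ by
$$|F_{n_i}(z^{(i)})|=(n_i+2)^i\rho_i^{1-\varepsilon}.$$
Then $\delta_i(z^{(i)})\le\rho_i\le(n_i+2)^{-i}$.

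Let $\mathbb L$ be the ultrapower of $\mathbb R_{\rm an}$ along a nonprincipal ultrafilter on the integers $i$. Write $\rho$, $n$, and $F_n(z)$ for the classes of these sequences. Let $\mathcal J$ be the ultraproduct of the sets $\{0,\dots,n_i\}$. Each $j\in\mathcal J$ gives a point $z_j\in Z(\mathbb L)$.

On $\mathbb L$ and its elementary extensions, define
$$v(x)=\sup\{s\in\mathbb Q:|x|\le\rho^s\}.$$
Call $x$ *moderate* if $v(x)>-\infty$. Moderate elements satisfy $v(xy)=v(x)+v(y)$ and $v(x+y)\ge\min(v(x),v(y))$. By construction,
$$v(n+2)=0,\qquad v(F_n(z))=1-\varepsilon,\qquad v\big(F_k(z_0;z_{j_1},\dots,z_{j_k})\big)\ge1\tag{5}$$
for every finite $k$ and all distinct $j_1,\dots,j_k\in\mathcal J\setminus\{0\}$.

Apply (F3) with $\mathcal O=\{v\ge0\}$ to get $\mathbb R\subseteq\mathbb K\subseteq\mathbb L$. Nonzero elements of $\mathbb K$ have valuation 0. Every $a\in Z(\mathbb L)$ has a point $\tilde a\in Z(\mathbb K)$ with $v(|a-\tilde a|)>0$. Fix a rational $\eta\in(0,\varepsilon/3)$.

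#### 3) A local description of the interferers

A *test* is a finite sum $h(x)=\sum_tc_tf_t(a,x)$, where $c_t\in\mathbb L$, $v(c_t)\ge0$, $a\in Z(\mathbb L)^m$, and each $f_t$ is real-analytic near $Z^{m+1}$.

A *jet of weight $\alpha$* at $y\in Z(\mathbb L)$ is a family $X=(X_\gamma)$ in $\mathbb L$, indexed by the multi-indices with $\alpha|\gamma|<1$, such that $v(X_\gamma)\ge\alpha|\gamma|$. It acts on tests by
$$Xh=\sum_\gamma X_\gamma\,\partial^\gamma h(y).$$

Let $\mathcal U$ be an ultrafilter on $\mathcal J$, possibly principal. A jet has *loss at most $s$* for $\mathcal U$ if, for all tests $h$ and all $\tau\le1$,
$$v(h(z_j))\ge\tau\ \text{ for $\mathcal U$-most }j\quad\Longrightarrow\quad v(Xh)\ge\tau-s.$$

**Lemma 3.** *For every $\mathcal U$ there are a rational $\alpha\in(0,1)$, finitely many moderate $\ell_t\in\mathbb L$, and $\mathbb K$-analytic maps $y(u)\in Z$ and $X_{\gamma t}(u)$ in $e$ variables, with the following properties. Put $X_0=1$, and $X_\gamma(u)=\sum_t\ell_tX_{\gamma t}(u)$ for $0<\alpha|\gamma|<1$.*

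*(a) For $\mathcal U$-most $j$, there is $u_j\in\mathbb L^e$ such that, for all $\gamma$ and $t$,*
$$|z_j-y(u_j)|\le\rho^\alpha,\qquad \Big|X_\gamma(u_j)-\frac{(z_j-y(u_j))^\gamma}{\gamma!}\Big|\le\rho,\qquad |X_{\gamma t}(u_j)|\le\rho^{-\eta\alpha}.\tag{6}$$

*(b) For each $\eta'>0$ there is a nonempty open $U\subseteq\mathbb K^e$ such that, for $u\in U$, we have $X(u)=X'+X''$ with jets $X',X''$ of weight $\alpha$ at $y(u)$. The jet $X'$ has loss at most $\eta'$. The jet $X''$ has loss at most $\eta\alpha$, and $X''_0=0$.*

*Proof.* Let $\mathbb M=\mathbb L^{\mathcal J}/\mathcal U$, and let $x\in Z(\mathbb M)$ be the class of $(z_j)$. Apply (F3) in $\mathbb M$, with $\mathcal O=\{v\ge0\}$, to extend $\mathbb K$ to $\mathbb K'$. Choose $y\in Z(\mathbb K')$ and a rational $\alpha\in(0,1)$ with $v(|x-y|)>2\alpha$. For $\alpha|\gamma|<1$, put $\xi_\gamma=(x-y)^\gamma/\gamma!$.

*A coefficient field.* The moderate elements of $\mathbb M$, modulo those with $v=\infty$, form a field with a real valuation. Let $\widehat{\mathbb M}$ be its completion. Let $\mathcal A$ be the subring of finite sums $\sum_t\ell_tk_t$ with $\ell_t\in\mathbb L$ moderate and $k_t\in\mathbb K'$.

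The $\mathbb K$-span in $\widehat{\mathbb M}$ of finitely many $\ell_t$ has a basis with distinct valuations. Indeed, elements with distinct valuations are independent, so only finitely many valuations occur. Choose one element for each. These span, because subtracting a $\mathbb K$-multiple of the chosen element of equal valuation raises the valuation. Rewriting a sum in this basis gives
$$v\Big(\sum_s\ell'_sk'_s\Big)=\min\{v(\ell'_s):k'_s\ne0\}.$$

This has two consequences. First, every nonzero element of $\mathcal A$ has the form $\ell k(1-a)$ with $a\in\mathcal A$ and $v(a)>0$. By the geometric series, the closure $E$ of $\mathcal A$ is a complete field. Second, if the $g_t$ are $\mathbb K$-analytic and $u\in\mathbb K'^e$ is generic over $\mathbb K$, then
$$v\Big(\sum_t\ell_tg_t(u')\Big)\ge v\Big(\sum_t\ell_tg_t(u)\Big)\quad\text{for all }u'\in\mathbb K^e.\tag{7}$$
This holds because a coefficient that vanishes at $u$ vanishes identically.

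*An almost orthogonal basis.* Let $V$ be the $E$-span of the $\xi_\gamma$, and let $D+1$ be its dimension. For every $s>0$, it has a basis $f_0=1,f_1,\dots,f_D$ with $v(f_r)=0$ whose coordinate functionals satisfy
$$v(\lambda_r\xi)\ge v(\xi)-s\quad\text{for all }\xi\in V.\tag{8}$$
To construct it, choose each $f_r$ with valuation within $s/D$ of the supremum over its coset modulo the earlier vectors. The supremum is finite because finite-dimensional subspaces over the complete field $E$ are closed. Each step loses at most $s/D$ in (8). Finally, rescale by elements of $\mathbb L$, whose valuations cover $\mathbb R$.

Fix such a basis for $s=\eta\alpha$. Choose $m_{r\gamma}\in\mathcal A$ with $v(m_{r\gamma}-\lambda_r\xi_\gamma)\ge2$, taking $m_{00}=1$ and $m_{r0}=0$ for $r\ge1$. Since $v(\xi_\gamma)\ge2\alpha|\gamma|$, we have $v(m_{r\gamma})\ge\alpha|\gamma|$.

Apply Lemma 2 to $y$ together with the finitely many elements of $\mathbb K'$ that occur in the $m_{r\gamma}$. They become $\mathbb K$-analytic functions of a generic tuple $u^\circ$. With variables $u=(\bar u,w)$, define
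$$y(u)=y(\bar u),\qquad X_\gamma(u)=m_{0\gamma}(\bar u)+\sum_{r=1}^Dw_r\,m_{r\gamma}(\bar u).$$

*Proof of (a).* Take $\bar u=u^\circ$ and $w_r\in\mathbb M$ with $v(w_r-f_r)\ge2$. Then $v(X_\gamma-\xi_\gamma)\ge2$ and $v(X_{\gamma t})\ge0$. So (6) holds in $\mathbb M$ with $x$ in place of $z_j$. Łoś's theorem gives (a).

*Proof of (b).* We may assume $\eta'\le\eta\alpha$. Let $\lambda'$ be the zeroth coordinate functional of a basis satisfying (8) with $s=\eta'$. Choose $m'_\gamma\in\mathcal A$ with $v(m'_\gamma-\lambda'\xi_\gamma)\ge2$ and $m'_0=1$. Again $v(m'_\gamma)\ge\alpha|\gamma|$.

Use Lemma 2 to write $u^\circ$ and the $\mathbb K'$-coefficients of the $m'_\gamma$ as $\mathbb K$-analytic functions of a generic tuple $\hat u$. The image of the map giving $u^\circ$ is $\mathbb K$-definable and contains the generic tuple $u^\circ$. Its set of $\mathbb K$-points therefore has a nonempty interior $U_0$. Put $U=U_0\times\mathbb K^D$.

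Let $h$ be a test with $v(h(z_j))\ge\tau$ for $\mathcal U$-most $j$, where $\tau\le1$. Then $v(h(x))\ge\tau$. Expand the parameter $a$ of $h$ about $\tilde a$ to a sufficiently high order. This gives functions $h_\gamma=\sum_tc'_tf'_t(\tilde a,\cdot)$, with $c'_t\in\mathbb L$ and $v(c'_t)\ge0$, such that $v(h_\gamma-\partial^\gamma h)\ge1$ throughout $Z(\mathbb M)$. In particular, $h_\gamma(y)\in\mathcal A$.

Taylor's theorem at $y$ gives $v(\sum_\gamma h_\gamma(y)\xi_\gamma)\ge\tau$. Applying the $E$-linear maps $\lambda_r$ and $\lambda'$ yields
$$v\Big(\sum_\gamma h_\gamma(y)m_{r\gamma}\Big)\ge\tau-\eta\alpha,\qquad v\Big(\sum_\gamma h_\gamma(y)m'_\gamma\Big)\ge\tau-\eta'.$$
By (7), these bounds survive when $\hat u$ is replaced by any $\mathbb K$-point. So do the bounds on $v(m_{r\gamma})$ and $v(m'_\gamma)$.

The choice of $\hat u$ did not depend on $h$. Hence the specialized $m_r$ and $m'$ are jets with losses at most $\eta\alpha$ and $\eta'$, respectively. For $(\bar u,w)\in U$, specialize at a $\mathbb K$-point above $\bar u$, and take
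$$X'=m',\qquad X''=m_0-m'+\sum_{r\ge1}w_rm_r.\qquad\square$$

#### 4) Exact identities

For each ultrafilter $\mathcal U$, fix the data of Lemma 3 and define a *piece*. If $\mathcal U$ is principal at $j$, the piece is $\{j\}$. Otherwise, it is the set of $j\ne0$ for which (6) is solvable. Each ultrafilter contains its piece. Hence finitely many pieces cover $\mathcal J$, since otherwise some ultrafilter would contain the complements of all pieces.

Fix such a cover; it includes the principal piece $\{0\}$. Let $R=\lceil1/\alpha_{\min}\rceil$, where $\alpha_{\min}$ is the least weight in the cover. Let $\boldsymbol\ell$ be the vector of all monomials of degree at most $R$ in the elements $\ell_t$ of these pieces.

Call a finite list of pieces $(p_0,\dots,p_k)$ *admissible* if $p_0=\{0\}$ and no principal piece is repeated. Write $\alpha_s,y_s,X_s$ for the data of $p_s$. For $u=(u_0,\dots,u_k)$, define
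$$P(u)=\sum_{\sum_s\alpha_s|\gamma_s|<1}\partial^{\gamma_0}_0\cdots\partial^{\gamma_k}_kF_k\big(y_0(u_0),\dots,y_k(u_k)\big)\prod_{s=0}^kX_{s,\gamma_s}(u_s).\tag{9}$$
In each term, at most $R$ of the $\gamma_s$ are nonzero. Expanding the products gives $P(u)=\langle\boldsymbol\ell,H(u)\rangle$ for a $\mathbb K$-analytic vector $H$. The vector $H$ depends on the list, but its length does not.

*Claim: $v(P(u))\ge1-2\eta$ on a nonempty open set of $\mathbb K$-points.*

Apply Lemma 3(b) in each position with $\eta'=\eta/(k+1)$, and take $u$ in the product of the resulting open sets. Up to terms of valuation at least 1, $P(u)$ is obtained by applying $X'_s+X''_s$ to the $s$th argument of $F_k$, for every $s$. Expand this into $2^{k+1}$ terms. In a given term, let $B$ be the set of positions that use $X''_s$.

If $\sum_{s\in B}\alpha_s\ge1$, the term has valuation at least 1, because $X''_{s,0}=0$.

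Otherwise, the losses of its jets sum to at most $2\eta$. Start from the last bound in (5). Principal positions hold their own indices, and the other positions range over distinct indices outside the principal pieces of the cover. Replace the evaluations by jets, one position at a time. At position $s$, fix the indices in all later positions. The expression is then a test in the $s$th argument. The bound obtained so far holds for all but finitely many indices in that argument, or for the designated index if $p_s$ is principal. So inserting the jet lowers the bound by at most its loss. The term therefore has valuation at least $1-2\eta$, which proves the claim.

The vectors $w$ over $\mathbb K$ with $v(\langle\boldsymbol\ell,w\rangle)\ge1-2\eta$ form a $\mathbb K$-subspace. Let $\Pi$ be a projection matrix onto it. This matrix does not depend on the list. By the claim and the identity principle, $H=\Pi H$ at all $\mathbb K$-points.

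Apply Lemma 2 to $\mathbb R\preceq\mathbb K$. It writes the entries of $\Pi$ and the $\mathbb K$-parameters of all the pieces as real definable analytic functions of one tuple $b$, generic over $\mathbb R$. For each admissible list and each real $u$, the function $b'\mapsto(I-\Pi(b'))H(b',u)$ vanishes at $b$. It therefore vanishes identically:
$$H(b',u)=\Pi(b')H(b',u)\quad\text{for all real }b',u\text{ and all admissible lists.}\tag{10}$$

#### 5) Return to the large sets

Represent $b$ and the $\ell_t$ by real sequences. For almost all $i$, each $j\in\{0,\dots,n_i\}$ can be assigned a piece and a real $u_j$ satisfying the $i$th coordinate of (6), with each principal piece used only for its own index. Otherwise, a sequence of failing indices would define an element of $\mathcal J$ outside the cover.

This assignment is an admissible list of length $n_i+1$, so (10) applies to it. Dropping $i$ from the notation,
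$$P=\langle\boldsymbol\ell,H\rangle=\langle\Pi^{\mathsf T}\boldsymbol\ell,H\rangle.$$
Each entry of $\Pi^{\mathsf T}\boldsymbol\ell$ has valuation at least $1-2\eta$, by the choice of $\Pi$. Below, $C$ is independent of $i$.

Each entry of $H$ is a sum of at most $(n+2)^C$ terms. Each term is a derivative of $F_n$ of order at most $R$, times one factor $X_{\gamma t}(u_j)$ for each $j$ with $\gamma_j\ne0$. The weights of these $j$ sum to less than 1. So (A2) and (6) give $|H|\le(n+2)^C\rho^{-\eta}$, and hence $v(P)\ge1-3\eta$.

Finally, expand $F_n(z)$ about $(y_j(u_j))_j$ with a remainder of order $R$. By (A2) and (6), each of the following contributes at most $(n+2)^C\rho$:

- the remainder;
- the terms with $\sum_j\alpha_j|\gamma_j|\ge1$;
- replacing $(z_j-y_j)^{\gamma_j}/\gamma_j!$ by $X_{j,\gamma_j}$ in the other terms.

Thus $v(F_n(z)-P)\ge1$. It follows that $v(F_n(z))\ge1-3\eta>1-\varepsilon$, contradicting (5). □

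### D. Proof of Theorem 2

Let $\Phi$ be the minimum, or any utility as in Section V-A. Put $w_t(l)=U_t(S_t,l)-g(S_t,l)$.

**Lemma 4.** *Suppose that $\sum_{t>n_0}w_t(l)\le\mathcal W$ for all $l$ on the event of Lemma 1. Then*
$$R_T\le n_0+\mathcal W+2+2\sqrt{2T\log(N+1)}.$$

*Proof.* For $t>n_0$, put $x_t(l)=\sum_Sp_{t,S}U_t(S,l)$. For $t\le n_0$, let $x_t$ be an optimal throughput vector. On the event of Lemma 1 we have $U_t\ge g$, so $\Phi(x_t)\ge\Phi^*$. By concavity, $\Phi(\frac1T\sum_tx_t)\ge\Phi^*$. By monotonicity and the Lipschitz bound, the realized regret is at most $\max_l\big(\sum_t(x_t(l)-r_t(l))\big)_+$.

For $t>n_0$, the quantity $x_t(l)-r_t(l)-w_t(l)$ is a martingale difference bounded by 2. The Azuma–Hoeffding bound for a maximum of sums gives the last term of the lemma. The failure event contributes at most 2. □

We may assume $\varepsilon<1$. Take $c$ from Theorem 1. By (3) and (4),
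$$w_t(l)\le N^C\big(T^{-1/3}\sqrt{\log 2T}\big)^{1-\varepsilon}\quad\text{for }t>n_0.$$
Lemma 4 gives $R_T\le N^CT^{2/3+\varepsilon}$ after enlarging $C$. □

### E. Proof of Theorem 3

Fix a receiver, call its link 0, and call the other links $1,\dots,n$. By Theorem 1, there is $c$ such that exact agreement on CTSes with at most $c$ interferers implies exact agreement on all CTSes. For $A\subseteq[n]$, write $\theta_A=(\theta_j)_{j\in A\cup\{0\}}$ and
$$\Gamma_A(\theta_A)=\big(g_\theta(B\cup\{0\},0)\big)_{B\subseteq A}.$$

#### 1) A bounded core

Let $k(A)$ be the minimum nullity of the Jacobian $D\Gamma_A$. For $j\notin A$, let $\nu_j(A)$ be the minimum nullity of the partial Jacobian $D_{\theta_j}\Gamma_{A\cup\{j\}}$. By analyticity, both minima are attained on dense open sets. They depend on $A$ only through its number of links of each technology. Moreover, $\nu_j(A)$ is nonincreasing in $A$, and
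$$k(A\cup\{j\})\le k(A)+\nu_j(A).\tag{11}$$

By Dickson's lemma, a nonincreasing function $\mathbb N^q\to\mathbb N$ is unchanged when its arguments are truncated at a suitable constant. Choose one constant $m_1$ that works for all the functions $\nu_j$. Let $J_1$ contain $m_1$ links of each technology, or all of them if there are fewer. Then $\nu_j(A)=\nu_j(J_1)$ whenever $J_1\subseteq A\subseteq[n]\setminus\{j\}$.

For $A\supseteq J_1$, consider $k(A)-\sum_{j\in A\setminus J_1}\nu_j(J_1)$. It is nonincreasing by (11). It is nonnegative, because the kernels of the blocks $D_{\theta_j}\Gamma_A$ are independent subspaces of $\ker D\Gamma_A$. Only finitely many such functions of the technology counts arise. A second application of Dickson's lemma gives a set $J\supseteq J_1$, of size at most a model constant $m$, such that
$$k(J\cup B)=k(J)+\sum_{j\in B}\nu_j(J)\quad\text{for all }B\subseteq[n]\setminus J.\tag{12}$$

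#### 2) Local solvability

Let $B\subseteq[n]\setminus J$ with $|B|\le c$. All distances below are in the maximum norm. Call $\theta_{J\cup B}$ *$\sigma$-regular* if the following hold for all $\delta\in[0,\sigma^3]$ and all $\theta'$ with $\|\Gamma_{J\cup B}(\theta')-\Gamma_{J\cup B}(\theta)\|\le\delta$.

(i) Some $u\in Q^{J\cup\{0\}}$ within $\delta/\sigma$ of $\theta_J$ satisfies $\Gamma_J(u)=\Gamma_J(\theta')$.

(ii) For each such $u$ and each $j\in B$, some $v_j\in Q$ within $\delta/\sigma^2$ of $\theta_j$ satisfies $\Gamma_{J\cup\{j\}}(u,v_j)=\Gamma_{J\cup\{j\}}(\theta')$.

(iii) All such choices satisfy $\Gamma_{J\cup B}(u,v)=\Gamma_{J\cup B}(\theta')$.

We show that, outside a nowhere dense definable set, every point is $\sigma$-regular for all small $\sigma$.

For $B'\subseteq B$, let $M_{B'}$ be the full image of $\Gamma_{J\cup B'}$. Its dimension is the generic rank of that map, and every nonempty open set has an image of this dimension. The points near which $M_{B'}$ is not a $C^1$ manifold of this dimension form a definable set of smaller dimension. Their preimage is therefore nowhere dense. So we may assume that $\theta$ is interior, that all nullities are minimal at $\theta$, and that each $\Gamma_{J\cup B'}$ is a submersion at $\theta$ into the manifold $M_{B'}$. The case $B'=\emptyset$ gives (i).

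Consider the fiber product
$$P_{B'}=\{(u,y)\in Q^{J\cup\{0\}}\times M_{B'}:\ y\text{ restricts to }\Gamma_J(u)\}.$$
Since $\Gamma_J$ is a submersion, $P_{B'}$ is a manifold near the point determined by $\theta$. By (12), its dimension is
$$\dim M_{B'}+k(J)=d(1+|J|+|B'|)-\sum_{j\in B'}\nu_j(J).$$
Let $\Psi(u,v)=(u,\Gamma_{J\cup B'}(u,v))\in P_{B'}$. Let $\pi$ retain only $u$ and the coordinates of $\Gamma_{J\cup\{j\}}$ for $j\in B'$. The nullity of $D(\pi\circ\Psi)$ at $\theta$ is $\sum_{j\in B'}\nu_j(J)$, so its rank equals $\dim P_{B'}$. Hence $\Psi$ is a submersion into $P_{B'}$, and $\pi$ is locally injective on $P_{B'}$.

The submersion property for $B'=\{j\}$ gives (ii). For (iii), the points $\Psi(u,v)$ and $(u,\Gamma_{J\cup B}(\theta'))$ lie in a small neighborhood in $P_B$ and have the same image under $\pi$. They are therefore equal.

#### 3) Most networks are regular

Let $\sigma^*(\theta_{J\cup B})$ be the supremum of those $\sigma\le1$ for which the point is $\sigma'$-regular for all $\sigma'\le\sigma$, or 0 if there are none. This function is definable. It is positive and continuous outside a closed nowhere dense definable set $\Sigma$.

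By compactness and (F2), $\sigma^*\ge s^M$ at distance at least $s$ from $\Sigma$, for small $s$. The $s$-neighborhood of a compact nowhere dense definable set has volume $O(s)$ [20]. So the points that are not $\sigma$-regular have volume at most $C\sigma^{1/M}$. The constants are uniform, because only finitely many technology patterns occur.

Take a union bound over the $N$ receivers and at most $N^c$ sets $B$. All the tuples $\theta^l_{J\cup B}$ are $\sigma$-regular, except with probability $CN^{c+1}\Lambda^{m+c+1}\sigma^{1/M}$. This is at most $\zeta$ for $\sigma=(N\Lambda/\zeta)^{-C'}$ with $C'$ large. Fix a network on which they are all $\sigma$-regular.

Suppose $\theta'$ agrees with $\theta^l$ within $\delta\le\sigma^3$ on all CTSes of size at most $m+c+1$. Choose $u$ by (i), and then choose every $v_j$, $j\in[n]\setminus J$, by (ii). By (iii), $\theta''=(u,v)$ agrees exactly with $\theta'$ on CTSes with at most $c$ interferers. Theorem 1 then gives
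$$g_{\theta''}(\cdot,l)=g_{\theta'}(\cdot,l),\qquad\|\theta''-\theta^l\|\le\delta/\sigma^2.\tag{13}$$

#### 4) Regret

Let $T_0=(N\Lambda/\zeta)^{C''}$ with $C''$ sufficiently large. For $T\le T_0$, the regret is at most $T_0$. For $T>T_0$, apply Lemma 1 with set size $m+c+1$. On its event, (13) holds for all $\theta'\in\mathcal C^l_t$, with $\delta=N^CT^{-1/5}\le\sigma^3$.

Expand $g_{\theta''}$ to second order at $\theta^l$. By (A2), the remainder is at most $N^C(\delta/\sigma^2)^3\le T^{-1/2}$. Thus
$$\big|(g_{\theta'}-g)(S,l)-\langle\phi_S,a(\theta')\rangle\big|\le T^{-1/2}\quad\text{for all }S.$$
Here $\phi_S$ lists the first and second derivatives at $\theta^l$, and has dimension $D\le2(dN)^2$. The vector $a(\theta')$ lists the corresponding Taylor monomials in $\theta''-\theta^l$. After moving a factor $N^C$ from one vector to the other, both have Euclidean norm at most 1.

Let $A_t=I+\sum_{s<t}\phi_{S_s}\phi_{S_s}^{\mathsf T}$. By (3), $\|a(\theta')\|^2_{A_t}\le8\beta+3$. Therefore
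$$w_t(l)\le\sqrt{8\beta+3}\,\|\phi_{S_t}\|_{A_t^{-1}}+T^{-1/2}.$$
The elliptical potential lemma [10] gives $\sum_t\|\phi_{S_t}\|^2_{A_t^{-1}}\le2D\log(1+T)$. For $T>T_0$, we have $\beta=O(dN\log T)$ with an absolute constant. By Cauchy–Schwarz,
$$\sum_{t>n_0}w_t(l)=O\big((dN)^{3/2}\sqrt T\log T\big).$$
Lemma 4 completes the proof. □

### F. Proof of Theorem 4

Link 1 has technology 1. The other $2m$ links, called helpers, have technology 2 and succeed whenever they transmit. At a receiver of technology 1, the noise is $\mathcal N(0,I_3)$. For uniform signs $\omega$, set
$$V_{11}((\vartheta,\cdot),\omega)=(0,0,\vartheta),\qquad V_{21}((s,a),\omega)=(\pi s,\ \pi a\omega/2,\ 0),$$
$$\chi_1(Y)=\tfrac14-\tfrac18\cos Y_1+\tfrac18\cos Y_2\sin Y_3.$$
Take $V_{12}=V_{22}=0$ and $\chi_2=1$. Proposition 1 applies.

Give every helper $s=1/m$. Give $a=0$ to a hidden set $R$ of $m$ helpers, and $a=1$ to the rest. Choose $\vartheta$ so that $\Delta:=(\sin\vartheta)/(8e)=T^{-1/3}/60$. When link 1 transmits with a set $A$ of helpers, its success probability is
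$$\mu(|A|)+\Delta\,\mathbf 1\{A\subseteq R\},\qquad \mu(k)=\tfrac14-\tfrac18e^{-1/2}\cos(\pi k/m).$$
Rewards are Bernoulli. The function $\mu$ is maximal at $m$, and $\mu(m)-\mu(k)>1/14$ for $k\le m/2$. Alternating between $R$ and its complement, with link 1 always active, gives $f^*\ge\mu(m)+\Delta/2$.

Call a round in which link 1 transmits *small* if $|A|\le m/2$. Call it a *hit* if $|A|>m/2$ and $A\subseteq R$. Let $n_{\rm s}$ and $n_{\rm h}$ count these rounds. The expected reward of link 1 gives
$$R_T\ge\Delta T/2-\Delta\,\mathbb E_Rn_{\rm h}+\mathbb E_Rn_{\rm s}/28.$$

Suppose $R_T\le\Delta T/4$ for every $R$. Then $\mathbb E_Rn_{\rm h}\ge T/4$ and $\mathbb E_Rn_{\rm s}\le21\Delta T$. Let $E_R$ be the event that a hit occurs, preceded by at most $168\Delta T$ small rounds. By Markov's inequality, $\Pr_R(E_R)\ge\frac14-\frac18=\frac18$.

Compare with the network having $\vartheta=0$, whose law $\Pr_0$ does not depend on $R$. Stop just before observing the first hit, or a small round that would exceed the budget $168\Delta T$. The stopped history, including the last chosen action, determines $E_R$. Only small rounds contribute to the divergence between the two stopped laws, and each contributes at most $7\Delta^2$. Pinsker's inequality gives
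$$|\Pr\nolimits_R(E_R)-\Pr\nolimits_0(E_R)|\le\sqrt{588\Delta^3T}<\tfrac1{16}.$$
Hence $\Pr_0(E_R)>1/16$ for every $R$.

However, a fixed set of more than $m/2$ helpers lies in a uniformly random $R$ with probability at most $2^{-m/2}$. So the average of $\Pr_0(E_R)$ over $R$ is at most $T2^{-m/2}\le1/16$, a contradiction. Therefore some $R$ has $R_T>\Delta T/4=T^{2/3}/240$. Taking $T=\lfloor2^{m/2-4}\rfloor$ gives the last assertion. □
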